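\documentclass[10pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}

\DeclareMathOperator{\rank}{\mathbf{rank}}
\DeclareMathOperator{\nul}{\mathbf{null}}
\DeclareMathOperator{\spn}{\mathbf{span}}
\DeclareMathOperator{\col}{\mathbf{col}}
\DeclareMathOperator{\diag}{\mathbf{diag}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\epf}{\hspace*{\fill}$\Diamond$\par\medskip}

\begin{document}

\title{\Large\bf A Short Proof, with a Correction, of the Constructibility
Theorem for an NDS with Descriptor Form Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Zhou's theorem on the subsystems from which a
causal/impulse free networked dynamic system (NDS) can be built. The
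subsystems are linear time invariant descriptor systems, possibly
rectangular, and the connection matrix is restricted only by well-posedness.
As printed, the theorem is false: a rank inequality is missing, as an example
with two subsystems shows. With this inequality restored, necessity is a rank
count, and sufficiency follows from joining selected internal outputs to
selected internal inputs, one to one, with small gains. This construction
meets the rank condition for impulse freeness with the fewest possible links.
Zhou's affine rank tests for a given NDS are proved with no added hypothesis,
from one matrix identity. It is also shown that one connection matrix meets
both rank conditions of the causality criterion whenever each of them can be
met separately, and the corresponding conditions under well-posed local
static output feedback are determined.
\end{abstract}

\section{Introduction}

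A descriptor model keeps the algebraic constraints of a plant alongside its
differential or difference equations. This makes it convenient for plants
assembled from many parts, but it also admits behavior that a state space
model excludes. In continuous time the response may contain impulses, and in
discrete time the state may depend on future inputs.

For a lumped model, both phenomena are well understood. Rank criteria can be
found in \cite{Dai1989}, and rectangular systems are treated in
\cite{hm1999,it2001}. The use of output feedback to make a square system
regular and of index at most one is studied in \cite{bmn1994}. For a
networked dynamic system (NDS) with descriptor form subsystems, regularity,
controllability and observability are examined in \cite{Zhou2019}. Causality
and impulse freeness are taken up by Zhou in \cite{Zhou2020}, where they are
expressed through two rank conditions, called Conditions I and II. Theorems 1
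and 2 of that paper test these conditions with matrices that are affine in
the subsystem connections. Its Theorem 3, the constructibility theorem,
describes the subsystems for which some connection achieves Condition I, and
its Theorem 4 does the same for Condition II.

The route to the constructibility theorem in \cite{Zhou2020} has several
stages. It passes through the affine test, a lemma of Anderson and Clements
\cite{ac1981}, a chain of subspace intersections, and two further lemmas. A
dimension hypothesis is lost on the way, so that the sufficiency parts of
Theorems 3 and 4 there are false. The well-posedness of the resulting
connection is not checked either.

In this paper the corrected theorem is proved by writing down a suitable
connection and reading off two equations. None of the stages above is needed.
The subsystems are linear time invariant and may be rectangular, their
feedthrough terms are arbitrary, and, as in \cite{Zhou2020}, no sparsity
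pattern is prescribed for the connections. The whole proof consists of
Lemma~\ref{lem:rank} and the first paragraph of the proof of
Theorem~\ref{thm:3}. The same lemma settles Condition II and, with a
genericity argument, the use of local feedback. The two affine tests receive
a separate proof of a few lines. Theorems 1--4 below are numbered as their
counterparts in \cite{Zhou2020}.

Some of the ingredients are known. The maximum rank in Lemma~\ref{lem:rank}
follows, after a change of variable, from the formula for the maximal rank of
$A-BXC$; see \cite{tc2003}, the derivation through rank identities in
\cite[Ch.~18]{Tian2000}, and the version with prescribed $\rank X$ in
\cite{Tian2013}. Raising a rank with a new column direction and a new row
direction is a familiar device in matrix completion
\cite{Geelen1999,iks2010}. The proof of Theorem~\ref{thm:1} condenses the
elimination used in \cite{Zhou2020}. What is offered here is a direct
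argument inside the feedback loop, which invokes none of these results, with
the correction and the consequences that come from it.

Section II sets up the model and proves the lemmas. Section III treats an NDS
with given connections, and Section IV treats constructibility. Section V
concludes, and the appendix contains the remaining proofs.

All matrices are real. We write $\nul X$ and $\spn X$ for the null space and
the column space of $X$, and $\col\{\cdot\}$ and $\diag\{\cdot\}$ for stacked
and block diagonal matrices. FCR and FRR abbreviate full column rank and full
row rank. A matrix without columns is of FCR, and one without rows is of FRR.

\section{Network Model and Some Preliminaries}

The NDS of \cite{Zhou2020} has $N$ subsystems, the $i$-th of which is
\begin{equation}
\begin{bmatrix} E(i)\,\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}
A_{\bf xx}(i) & A_{\bf xv}(i) & B_{\bf x}(i)\\
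A_{\bf zx}(i) & A_{\bf zv}(i) & B_{\bf z}(i)\\
C_{\bf x}(i) & C_{\bf v}(i) & D_{\bf u}(i)
\end{bmatrix}
\begin{bmatrix} x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}.
\label{eq:sub}
\end{equation}
Here $\delta$ is the time derivative or the forward shift, $u$ and $y$ are
external signals, and $v$ and $z$ are internal ones. The matrix $E(i)$ has
size $n_{\bf e}(i)\times n_{\bf x}(i)$ and rank $r(i)$. Dropping the index
$i$ means stacking the vectors, forming the block diagonal matrix, or adding
the dimensions over all subsystems.

The subsystems are joined by $v(t)=\Phi z(t)$. The subsystem connection
matrix (SCM) $\Phi$ is any constant $n_{\bf v}\times n_{\bf z}$ matrix, and
its nonzero entries are called links. It is \emph{well-posed} if
$I-A_{\bf zv}\Phi$, or equivalently $I-\Phi A_{\bf zv}$, is invertible. In
that case put
\[
K=(I-\Phi A_{\bf zv})^{-1}\Phi=\Phi(I-A_{\bf zv}\Phi)^{-1}.
\]
Eliminating $v$ gives $E\delta(x)=Ax+Bu$, with
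$A=A_{\bf xx}+A_{\bf xv}KA_{\bf zx}$ and $B=B_{\bf x}+A_{\bf xv}KB_{\bf z}$.

Let the columns of $U_{E1}(i)$, $U_{E2}(i)$, $V_{E1}(i)$ and $V_{E2}(i)$ be
orthonormal bases of $\spn E(i)$, $\nul E^T(i)$, $\spn E^T(i)$ and
$\nul E(i)$, respectively. Set $p(i)=n_{\bf e}(i)-r(i)$ and
$q(i)=n_{\bf x}(i)-r(i)$, and define the block diagonal matrices
\[
M=U_{E2}^TA_{\bf xx}V_{E2},\qquad P=U_{E2}^TA_{\bf xv},\qquad
Q=A_{\bf zx}V_{E2},\qquad G=U_{E2}^TB_{\bf x}.
\]
The two conditions of \cite{Zhou2020} concern the matrices
\begin{equation}
\Omega=U_{E2}^TAV_{E2}=M+PKQ,\qquad \Gamma=U_{E2}^TB=G+PKB_{\bf z},
\label{eq:OG}
\end{equation}
both of which have $p$ rows.
\begin{itemize}
\item Condition I: $\Omega$ is of FCR, that is, $\rank\Omega=q$.
\item Condition II: $\rank[E\;\;B]=n_{\bf e}$. Equivalently,
$\rank\Gamma=p$, because the row vectors that annihilate $E$ are those of the
form $\xi U_{E2}^T$.
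\end{itemize}
A continuous time system is impulse free exactly when Condition I holds. A
regular discrete time system satisfying Condition II is causal exactly when
Condition I holds. These standard criteria \cite{Dai1989,hm1999,it2001} serve
only to interpret the results, and are not used in proving any rank
statement.

Both matrices in (\ref{eq:OG}) have the form considered in the next lemma.

\begin{lemma}
\label{lem:rank}
Let $M$, $P$, $Q$ and $D$ be arbitrary matrices of compatible sizes. Whenever
$I-\Phi D$ is invertible, put $L(\Phi)=M+P(I-\Phi D)^{-1}\Phi Q$. Then the
maximum of $\rank L(\Phi)$ is
\[
\rho=\min\bigl\{\rank[M\;\;P],\ \rank\col\{M,Q\}\bigr\},
\]
and it is attained by a $\Phi$ with $k=\rho-\rank M$ nonzero entries.
\end{lemma}

\pf{Proof}
The columns of $L(\Phi)$ are combinations of those of $[M\;\;P]$, and its
rows are combinations of those of $\col\{M,Q\}$. Hence
$\rank L(\Phi)\le\rho$.

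By the definition of $k$, we can pick $k$ columns of $P$ that are independent
modulo the column space of $M$, and $k$ rows of $Q$ that are independent
modulo its row space. Write them as $PS$ and $TQ$, where $S$ consists of $k$
columns, and $T$ of $k$ rows, of an identity matrix. Take
\[
\Phi=\varepsilon ST,
\]
with $\varepsilon\ne0$ so small that $I-\Phi D$ is invertible. If
$L(\Phi)\alpha=0$, then $v=(I-\Phi D)^{-1}\Phi Q\alpha$ satisfies
\begin{equation}
M\alpha+Pv=0,\qquad v=\varepsilon ST(Q\alpha+Dv).
\label{eq:loop}
\end{equation}
The second equation puts $v$ in $\spn S$. By the choice of $S$, the first
then forces $v=0$ and $M\alpha=0$. With $v=0$, the second gives $TQ\alpha=0$.
Thus $\nul L(\Phi)\subseteq\nul\col\{M,TQ\}$, and
$\rank L(\Phi)\ge\rank\col\{M,TQ\}=\rank M+k=\rho$.
\epf

The feedthrough $D$ causes no difficulty because it multiplies $v$, and the
choice of $S$ makes $v$ vanish. The second lemma is needed only for the
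corollaries in Section IV.

\begin{lemma}
\label{lem:common}
Let $L_0$ and $L_1$ have the form in Lemma~\ref{lem:rank}, with the same $D$.
Then some $\Phi$ maximizes both of their ranks.
\end{lemma}

\pf{Proof}
Let $\Phi_0$ and $\Phi_1$ be respective maximizers, and put
$\Phi_s=(1-s)\Phi_0+s\Phi_1$. The polynomial $\det(I-\Phi_sD)$ is nonzero at
$s=0$ and at $s=1$. For $j=0,1$, fix a nonzero minor of $L_j(\Phi_j)$ of the
largest order. The same minor of $L_j(\Phi_s)$ is a rational function of $s$
that is nonzero at $s=j$. So $\Phi_s$ has the required property for all but
finitely many real $s$.
\epf

\section{Causality/Impulse Freeness of a Given NDS}

When the SCM is given, Conditions I and II can be checked without forming the
inverse that appears in $K$.

\begin{theorem}
\label{thm:1}
Let $\Phi$ be well-posed. Let the columns of $\col\{N_{\bf xx},N_{\bf xv}\}$
be a basis of $\nul[M\;\;P]$, where $N_{\bf xx}$ has $q$ rows, and put
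\[
\Theta=N_{\bf xv}-\Phi\,(QN_{\bf xx}+A_{\bf zv}N_{\bf xv}).
\]
Then $\nul\Omega$ and $\nul\Theta$ have the same dimension. In particular,
Condition I holds if and only if $\Theta$ is of FCR. If $[M\;\;P]$ is of FCR,
it holds for every well-posed SCM.
\end{theorem}

\begin{theorem}
\label{thm:2}
Let $\Phi$ be well-posed. Let the rows of $[N_{\bf Bx}\;\;N_{\bf Bz}]$ be a
basis of the left null space of $\col\{G,B_{\bf z}\}$, where $N_{\bf Bx}$ has
$p$ columns. Then Condition II holds if and only if
$N_{\bf Bz}-(N_{\bf Bx}P+N_{\bf Bz}A_{\bf zv})\Phi$ is of FRR. If
$\col\{G,B_{\bf z}\}$ is of FRR, it holds for every well-posed SCM.
\end{theorem}

Both proofs are in the appendix. These statements contain Theorems 1 and 2 of
\cite{Zhou2020}. The equality of the two nullities is a small addition, and
the assumption $n_{\bf e}=n_{\bf x}$ made there for Theorem 2 is not needed.
Since the data are block diagonal, the bases can be computed one subsystem at
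a time.

\section{Causality/Impulse Constructibility}

We now ask whether a suitable SCM exists. The main result is the following.

\begin{theorem}
\label{thm:3}
Some well-posed SCM makes the NDS satisfy Condition I if and only if
\begin{itemize}
\item[(a)] $\col\{U_{E2}^T(i)A_{\bf xx}(i),\,A_{\bf zx}(i),\,V_{E1}^T(i)\}$
is of FCR for every $i$, and
\item[(b)] $\sum_{i=1}^N\rank[M(i)\;\;P(i)]\ge q$.
\end{itemize}
In this case, the least number of links in such an SCM is
$\sum_{i=1}^N\dim\nul M(i)$.
\end{theorem}

\begin{theorem}
\label{thm:4}
Some well-posed SCM makes the NDS satisfy Condition II if and only if
\begin{itemize}
\item[(c)] $[U_{E1}(i)\;\;A_{\bf xv}(i)\;\;B_{\bf x}(i)]$ is of FRR for every
$i$, and
\item[(d)] $\sum_{i=1}^N\rank\col\{G(i),B_{\bf z}(i)\}\ge p$.
\end{itemize}
\end{theorem}

Theorems 3 and 4 of \cite{Zhou2020} assert these equivalences with (a) alone
and with (c) alone. There, (a) is not imposed when $[M(i)\;\;P(i)]$ is of
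FCR, and (c) is not imposed when $\col\{G(i),B_{\bf z}(i)\}$ is of FRR. These
exemptions change nothing, since $M(i)$ is then of FCR, or $G(i)$ of FRR, and
the requirement holds automatically. The omission of (b) and (d) does matter.

\begin{example}
Take $N=2$, scalar signals $u(t,i)$, $v(t,i)$ and $z(t,i)$, and
\[
E(i)=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_{\bf xx}(i)=I_2,\qquad
A_{\bf zx}(i)=[1\;\;0],\qquad A_{\bf zv}(i)=B_{\bf z}(i)=0.
\]
Let $A_{\bf xv}(1)=B_{\bf x}(2)=0$ and
$A_{\bf xv}(2)=B_{\bf x}(1)=\col\{0,1\}$. With
$U_{E1}(i)=V_{E2}(i)=\col\{1,0\}$ and $U_{E2}(i)=V_{E1}(i)=\col\{0,1\}$, we
obtain
\[
M=0_{2\times2},\qquad Q=I_2,\qquad P=\diag\{0,1\},\qquad G=\diag\{1,0\}.
\]
Requirements (a) and (c) hold, the subsystems are square, and every SCM is
well-posed. The standing assumptions of \cite[Sec.~IV]{Zhou2020} also hold,
as $[M\;\;P]$ is not of FCR and $\col\{G,B_{\bf z}\}$ is not of FRR. Yet for
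every $\Phi$, each of the $2\times2$ matrices $\Omega=P\Phi$ and $\Gamma=G$
has a zero row. So neither Condition I nor Condition II can be achieved.
\end{example}

The omission is easy to locate. The lemma that \cite{Zhou2020} takes from
\cite{ac1981} is applied to $N_{\bf xv}$, and requires this matrix to have at
least as many rows as columns. Its size is
$n_{\bf v}\times(q+n_{\bf v}-\rank[M\;\;P])$, so the unchecked hypothesis is
precisely (b). In the same way, (d) is lost in the proof for Condition II.
Theorems~\ref{thm:3} and~\ref{thm:4} therefore contain the printed statements
in every case in which those are true.

The correction preserves the local character of the result, since each rank
in (b) and (d) involves one subsystem. If $n_{\bf e}=n_{\bf x}$, then $p=q$,
and (b) simply says that every $[M(i)\;\;P(i)]$ is of FRR. For square
subsystems, (a) and (b) thus mean that each subsystem is impulse observable
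from $z$ and impulse controllable from $v$.

The construction is also local. The rows and columns in
Lemma~\ref{lem:rank} can be selected within the individual blocks. The
selected outputs may then be paired with the selected inputs in any order.
Because $\|ST\|_2\le1$, any gain $\varepsilon\ne0$ with
$|\varepsilon|\max_i\|A_{\bf zv}(i)\|_2<1$ gives a well-posed SCM.

The existence of one SCM for both conditions is left open in
\cite[Sec.~V]{Zhou2020}. It requires nothing further.

\begin{corollary}
\label{cor:1}
Some well-posed SCM makes the NDS satisfy Conditions I and II together if and
only if (a)--(d) hold. If $n_{\bf e}=n_{\bf x}$, any such NDS is regular, and
is therefore causal in discrete time.
\end{corollary}

Condition II is a hypothesis of the causality criterion, so (c) and (d) are
not claimed to be necessary for causality itself.

Finally, apply the local static output feedbacks
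\begin{equation}
u(t,i)=F(i)\,[y(t,i)+\gamma(t,i)],\qquad I-F(i)D_{\bf u}(i)
\text{ invertible}.
\label{eq:fb}
\end{equation}
Each closed-loop subsystem again has the form (\ref{eq:sub}), with external
input $\gamma$, and well-posedness of the SCM now refers to these subsystems.
Put $H(i)=C_{\bf x}(i)V_{E2}(i)$.

\begin{corollary}
\label{cor:2}
Condition I can be achieved by feedbacks (\ref{eq:fb}) and a well-posed SCM
if and only if, for every $i$,
\begin{equation}
\rank\col\{M(i),Q(i),H(i)\}=q(i),\qquad
\rank\begin{bmatrix}M(i)&G(i)\\Q(i)&B_{\bf z}(i)\end{bmatrix}\ge q(i),
\label{eq:fb1}
\end{equation}
and, in addition,
\begin{equation}
\sum_{i=1}^N\min\left\{\rank[M(i)\;\;P(i)\;\;G(i)],\
\rank\begin{bmatrix}M(i)&P(i)\\H(i)&C_{\bf v}(i)\end{bmatrix}\right\}\ge q.
\label{eq:fb2}
\end{equation}
\end{corollary}

Corollary 2 of \cite{Zhou2020} retains only the first requirement in
(\ref{eq:fb1}), which is not sufficient. The single subsystem
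$\delta(x_2)=x_1$, $0=x_2$, $y=x_1$, $z=0$ meets it, but its inputs have no
effect and $\Omega=0$. Corollary 3 of \cite{Zhou2020} is correct, and is
contained in the following statement.

\begin{corollary}
\label{cor:3}
If no well-posed SCM achieves Condition II, then no combination of feedbacks
(\ref{eq:fb}) and a well-posed SCM achieves it.
\end{corollary}

\section{Concluding Remarks}

Once its missing inequality is restored, the constructibility theorem of
\cite{Zhou2020} follows from a choice of independent rows and columns and the
two equations in (\ref{eq:loop}). The proof covers rectangular subsystems and
arbitrary feedthrough, ensures well-posedness, and gives an SCM with the
fewest links for Condition I.

The construction uses the freedom to link any internal output to any internal
input, including one of the same subsystem. If some links are forbidden,
(a)--(d) remain necessary for the respective conditions, but sufficiency is
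not claimed. The least number of links that achieves Conditions I and II
together has not been determined here.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs of the Theorems and Corollaries}

\pf{Proof of Theorem~\ref{thm:1}}
The definition of $K$ gives
\begin{equation}
\Theta=(I-\Phi A_{\bf zv})(N_{\bf xv}-KQN_{\bf xx}).
\label{eq:id}
\end{equation}
Since $\Omega\alpha=[M\;\;P]\col\{\alpha,KQ\alpha\}$, we have
$\Omega\alpha=0$ exactly when
$\col\{\alpha,KQ\alpha\}=\col\{N_{\bf xx},N_{\bf xv}\}\zeta$ for some
$\zeta$, which is then unique. By (\ref{eq:id}), this equation says that
$\alpha=N_{\bf xx}\zeta$ and $\Theta\zeta=0$. So $N_{\bf xx}$ maps
$\nul\Theta$ bijectively onto $\nul\Omega$. If $[M\;\;P]$ is of FCR, then
$\Theta$ has no columns and both spaces are zero.
\epf

\pf{Proof of Theorem~\ref{thm:2}}
Condition II says that
$\Gamma^T=G^T+B_{\bf z}^T(I-\Phi^TA_{\bf zv}^T)^{-1}\Phi^TP^T$ is of FCR.
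Apply the preceding proof with $(G^T,B_{\bf z}^T,P^T,A_{\bf zv}^T,\Phi^T)$ in
place of $(M,P,Q,A_{\bf zv},\Phi)$. The matrix $\Theta$ becomes the transpose
of the matrix in the statement.
\epf

\pf{Proof of Theorem~\ref{thm:3}}
By Lemma~\ref{lem:rank} with $D=A_{\bf zv}$, some well-posed SCM gives
$\rank\Omega=q$ if and only if $\rank\col\{M,Q\}\ge q$ and
$\rank[M\;\;P]\ge q$. Both ranks are sums over the subsystems, so the second
inequality is (b), and the first says that every matrix
\[
\col\{M(i),Q(i)\}=\col\{U_{E2}^T(i)A_{\bf xx}(i),\,A_{\bf zx}(i)\}\,V_{E2}(i)
\]
is of FCR. This is (a), because the columns of $V_{E2}(i)$ are a basis of
$\nul V_{E1}^T(i)$.

For the count, the SCM of Lemma~\ref{lem:rank} has
$q-\rank M=\sum_i\dim\nul M(i)$ links. Fewer cannot suffice, since
$\rank\Omega\le\rank M+\rank\Phi$ and $\rank\Phi$ is at most the number of
links.
\epf

\pf{Proof of Theorem~\ref{thm:4}}
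By Lemma~\ref{lem:rank} with the data $(G,P,B_{\bf z},A_{\bf zv})$, some
well-posed SCM gives $\rank\Gamma=p$ if and only if
\begin{equation}
\rank[G\;\;P]\ge p,\qquad \rank\col\{G,B_{\bf z}\}\ge p.
\label{eq:II}
\end{equation}
The second inequality is (d). The first says that every
$U_{E2}^T(i)[B_{\bf x}(i)\;\;A_{\bf xv}(i)]$ is of FRR. This is (c), because
the rows of $U_{E2}^T(i)$ are a basis of the left null space of $U_{E1}(i)$.
\epf

\pf{Proof of Corollary~\ref{cor:1}}
The equivalence follows from Theorems~\ref{thm:3} and~\ref{thm:4}, and from
Lemma~\ref{lem:common} applied to $\Omega$ and $\Gamma$. If
$n_{\bf e}=n_{\bf x}$, then $\Omega$ is square and invertible. In the
orthonormal bases $[U_{E1}\;\;U_{E2}]$ and $[V_{E1}\;\;V_{E2}]$, the matrix
$E$ becomes $\diag\{\Lambda,0\}$ with $\Lambda$ invertible of order $r$, and
the lower right block of $A$ is $\Omega$. The coefficient of $\lambda^r$ in
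$\det(\lambda E-A)$ is therefore $\pm\det\Lambda\,\det\Omega\ne0$, which
proves regularity.
\epf

\pf{Proof of Corollary~\ref{cor:2}}
Put $J=(I-FD_{\bf u})^{-1}F$, so that $u=J(C_{\bf x}x+C_{\bf v}v+\gamma)$.
Marking closed-loop matrices by the subscript $F$, we have, block by block,
\begin{equation}
\begin{bmatrix}M_F\\Q_F\end{bmatrix}
=\begin{bmatrix}M\\Q\end{bmatrix}
+\begin{bmatrix}G\\B_{\bf z}\end{bmatrix}JH,\qquad
[M_F\;\;P_F]=[M\;\;P]+GJ[H\;\;C_{\bf v}].
\label{eq:cl}
\end{equation}
By Theorem~\ref{thm:3}, a suitable SCM exists exactly when the $i$-th block
of the first matrix has rank $q(i)$ for every $i$, and the second matrix has
rank at least $q$. For each $i$, both blocks have the form $L(F(i))$ of
Lemma~\ref{lem:rank}, with $D=D_{\bf u}(i)$. By that lemma, the first block
can reach rank $q(i)$ exactly when (\ref{eq:fb1}) holds, and the maximum rank
of the second is the $i$-th summand of (\ref{eq:fb2}).
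Lemma~\ref{lem:common} supplies one $F(i)$ that attains both maxima, and the
gains of different subsystems are chosen independently.
\epf

\pf{Proof of Corollary~\ref{cor:3}}
With $J$ as above, the feedback replaces $[G\;\;P]$ by
$[GJ\;\;\;P+GJC_{\bf v}]$, and $\col\{G,B_{\bf z}\}$ by
$\col\{G,B_{\bf z}\}J$. Neither column space is enlarged. So if
(\ref{eq:II}) fails without feedback, it fails with every feedback.
\epf

\end{document}
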